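# The spurious fixed points of an associative memory model storing long but finite limit cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the spurious fixed points of a correlation-type associative memory with $N$ spins, which stores $\alpha N$ patterns as limit cycles with $l$ steps. The results hold at every loading rate $\alpha>0$, provided that $l$ exceeds a constant $l_0(\alpha)$, which we do not evaluate. A fixed point is called stable if every one-spin error is corrected in one step.

For Gaussian patterns, the stable fixed points disappear at the sharp threshold $l_*=\ln N/\ln(1+\pi\alpha/2)$. With high probability there are none when $l\ge l_*$, and there are $\exp[(1+o(1))N\Sigma_l]$ when $l_0\le l\le(1-\epsilon)l_*$. The exponent is the saddle-point value of an explicit function, and $\Sigma_l\sim(\alpha/l)(1+\pi\alpha/2)^{-l/2}$ for large $l$. For binary patterns and fixed $l\ge l_0$, the network has, with high probability, at least $\exp[N(\Sigma_l-o(1))]$ spurious attractors. Each lies in a ball of radius $o(N)$ and has vanishing overlap with every stored pattern.

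## I. Introduction

The Hopfield model [1] has many fixed points which were never stored. Amit et al. found a spin-glass phase in this model [2]. Gardner calculated the mean number of fixed points, which is exponential in $N$ [3]. The infinite-step sequence processing model behaves differently. Düring et al. solved it by the path-integral method and found only a recall phase and a paramagnetic phase [4].

Mimura, Kawamura and Okada analyzed the finite-step model, which stores limit cycles with $l$ steps and connects these two cases [5]. They obtained a retarded self-interaction which decays exponentially in $l$, and a storage capacity which is close to the infinite-step value at $l\simeq10$. They concluded that the model has properties of its own only for $l=O(1)$. Aguilera and De Martino recently extended the path-integral analysis to more general stored dynamics [6]. These works concern the retrieval of what was stored. We ask about the spurious states: *how long must the stored cycles be before the network loses its stable fixed points?*

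Earlier counts do not answer this question. The mean number of fixed points was calculated by Tanaka and Edwards for the symmetric spin glass [7], and by Treves and Amit for asymmetrically diluted Hopfield networks [8]. Gutfreund et al. [9] and Hwang et al. [10] treated partly asymmetric random interactions. Their exponent vanishes when $J_{ij}$ and $J_{ji}$ are uncorrelated, and these entries are uncorrelated in the finite-step model for every $l\ge3$. Rigorous results on typical samples were obtained by Minzer et al. [11] and Dandi et al. [12], for symmetric interactions with independent entries.

In this paper we show that correlations around loops of length $l$ suffice to produce exponentially many stable fixed points. For Gaussian patterns and $l\ge l_0(\alpha)$, we determine their typical number, their largest margin, and the length $l_*\propto\ln N$ at which they disappear. For the binary patterns of [5] and fixed $l\ge l_0(\alpha)$, we prove the corresponding lower bound on the number of nearly motionless attractors.

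We use the second moment method, as in [11, 12]. Near $l_*$ the margins are barely larger than $N^{-1/2}$, so a direct concentration argument does not preserve them. We therefore refine an overlap argument of Talagrand [13] by showing that no site has a small margin in too many fixed points. The mechanism which isolates the fixed points is familiar from the Ising perceptron [14]. The passage to binary patterns is a Lindeberg replacement, a method also used in [12].

## II. Definitions

The system consists of $N$ spins $\sigma_i=\pm1$. The $p$ patterns are the rows of a $p\times N$ matrix $\xi$ with independent entries. The entries are either uniform on $\{-1,1\}$ (*binary patterns*) or standard normal (*Gaussian patterns*). The interaction matrix is

$$J=\frac1N\,\xi^TS\xi , \tag{1}$$

where $S$ is the permutation matrix made of $p/l$ cycles of length $l\ge3$. The length $l$ divides $p$ and may depend on $N$. The case $l=p$ is the infinite-step model. We write $\alpha=p/N$ and assume that it tends to a finite positive limit.

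The local field is $h=J\sigma$. The spins are updated synchronously according to

$$\mathrm{Prob}[\sigma_i(t+1)=\pm1]=\tfrac12\big[1\pm\tanh(h_i(t)/T)\big].$$

Unless otherwise stated $T=0$, so that $\sigma(t+1)=\mathrm{sgn}\,h(t)$.

The *margin* of a state is $\min_i\sigma_ih_i$, and $Z(\kappa)$ denotes the number of states with margin at least $\kappa\ge0$. For Gaussian patterns, $Z(0)$ is almost surely the number of fixed points. A fixed point is *stable* if all states at Hamming distance one are mapped to it in one step. We put

$$U=\Big(1+\frac{\pi\alpha}2\Big)^{-1/2},\qquad l_*=\frac{\ln N}{\ln(1+\pi\alpha/2)} ,$$

so that $U^{l_*}=N^{-1/2}$. The number $U$ is the response given by the stationary state equations of [5] at $m=0$ and $l=\infty$.

Throughout, $N$ is large, and "with high probability" means with probability tending to one. Positive constants $c,C$ may depend on the limit of $\alpha$ and on the number $n$ of replicas introduced below. They do not depend on $l$ or $\kappa$, except in the statements on binary patterns. We use without comment that $\|\xi\|\le C\sqrt N$ with high probability.

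## III. Moment analysis

In this section the patterns are Gaussian. Let $n$ states $\sigma^1,\dots,\sigma^n$ be the columns of an $N\times n$ matrix $\sigma$, and put $Y=\xi\sigma/\sqrt N$. The order parameters are $x=(Q,B,D)$, where

$$Q=\frac{\sigma^T\sigma}N,\qquad B=\frac{Y^TY}N,\qquad D=\frac{Y^TSY}N .$$

For $n=1$ we write $y,b,d$ instead of $Y,B,D$. The distance $|x-x'|$ is the largest difference between corresponding entries. The reference point is

$$x_0=(\mathbf 1,\,b_0\mathbf 1,\,d_0\mathbf 1),\qquad b_0=\alpha+2/\pi,\qquad d_0=Ub_0 .$$

With $\Phi$ the standard normal distribution function, define

$$\begin{aligned}\mathcal F(b,d,u,t)={}&\frac\alpha2\ln\frac{(1+u^2)b-2ud}\alpha+\frac{\alpha-b}2-\frac\alpha l\ln(1-u^l)\\&+\frac12\Big(t-\frac d{\sqrt b}\Big)^2+\ln2\Phi\Big(t-\frac\kappa{\sqrt b}\Big).\end{aligned} \tag{2}$$

If $\kappa=0$ and the term containing $l$ is omitted, then $(b_0,d_0,U,0)$ is a nondegenerate stationary point with value $0$ (see Appendix A). For large $l$ and small $\kappa$, the implicit function theorem gives a unique stationary point nearby, at distance $O(U^l+\kappa)$. We denote the stationary value by $\Sigma_l(\kappa)$ and put $\Sigma_l=\Sigma_l(0)$. Expansion around the unperturbed point gives

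$$\Sigma_l(\kappa)=\frac\alpha lU^l-U\kappa+O(U^{2l}+\kappa^2),\qquad \frac U2\le-\frac{d\Sigma_l}{d\kappa}\le2U. \tag{3}$$

Hence $\Sigma_l>0$, and $\Sigma_l(\kappa)$ has a unique small zero

$$\kappa_l=\frac\alpha lU^{l-1}\big[1+O(lU^l)\big]. \tag{4}$$

The quantities of [5] reappear at this stationary point. If $W$ denotes the argument of the first logarithm in (2), the condition $\partial\mathcal F/\partial u=0$ gives $d=ub+W\Gamma$ and $b=\alpha W\rho$, where

$$\Gamma=\frac{\alpha u^{l-1}}{1-u^l},\qquad\rho=\frac{1-u^{2l}}{(1-u^2)(1-u^l)^2}$$

are the self-interaction and the noise factor of that paper. In particular $\kappa_l\sim\Gamma/l$ for large $l$.

**Proposition 1.** *There are constants $r_1,\kappa_0,\delta_0>0$ and $l_1$ with the following properties. Let $l\ge l_1$ and $0\le\kappa\le\kappa_0$. Let $\mathcal Z$ be the set of states with margin at least $\kappa$ and $|x-x_0|\le r_1$, and put $M=e^{N\Sigma_l(\kappa)}$.*

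*(a) $cM\le\mathbb E|\mathcal Z|\le\mathbb EZ(\kappa)\le CM$.*

*(b) The mean number of pairs in $\mathcal Z$ at Hamming distance between $1$ and $\delta_0N$ is at most $Ce^{-c\sqrt N}M$.*

*Call a pair distant if $|Q_{12}|\le1-2\delta_0$. For each $n\ge2$ there are $r_n>0$ and $l_n$ such that the following also hold when $l\ge l_n$ and $\kappa\le\kappa_l$.*

*(c) The mean number of distant pairs in $\mathcal Z$ with $|x-x_0|>r_n$ is at most $e^{-cN}$.*

*(d) For $0\le R\le\ln N$, the mean number of distant pairs in $\mathcal Z$ with $|Q_{12}|+|B_{12}|\ge R/\sqrt N$ is at most $Ce^{-cR^2}M^2$.*

*(e) For every site $i$ and $0<w\le1$, the mean number of $n$-tuples in $\mathcal Z$ with $|x-x_0|\le r_n$ and $\sigma^a_ih^a_i\le\kappa+w$ for all $a$ is at most $Cw^nM^n$.*

Part (b) is proved in Appendix B and the other parts in Appendix A.

The set $\mathcal Z$ is invariant under $\sigma\to-\sigma$. For $l\ge l_2$ and $\kappa\le\kappa_l$ we have $M\ge1$, so (a), (b) and (d) give $\mathbb E|\mathcal Z|^2\le CM^2$. By the Paley–Zygmund inequality,

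$$\mathrm{Prob}\big[|\mathcal Z|\ge cM\big]\ge c. \tag{5}$$

## IV. The spurious states

We take $l_0\ge\max(l_1,l_2,l_{17})$ so large that $2\kappa_l\le\kappa_0$ for all $l\ge l_0$. The first theorem shows that the mean value describes a typical sample.

**Theorem 1.** *Let the patterns be Gaussian, and let $l_0\le l\le(1-\epsilon)l_*$ for a fixed $\epsilon>0$. For fixed $0\le\theta<1$,*

$$\frac{\ln Z(\theta\kappa_l)}{N\Sigma_l(\theta\kappa_l)}\to1\quad\text{in probability.}$$

*For fixed $\theta>1$, $Z(\theta\kappa_l)=0$ with high probability. Thus the largest margin is $(1+o(1))\kappa_l$.*

*Proof.* By (4), $\kappa_l\ge cN^{-1/2+\epsilon/2}/\ln N$. The upper bounds follow from Proposition 1(a), (3) and Markov's inequality.

For the lower bound we need an integer $n>8/\epsilon$ with $l\ge l_n$. If $l\le l_*/2$, we replace $\epsilon$ by $1/2$ and take $n=17$. Otherwise $l\to\infty$, and any fixed $n$ is allowed. Put

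$$\eta=N^{-1/2+\epsilon/4}=o(\kappa_l),\qquad\kappa=\theta\kappa_l+\eta .$$

By (3), $M\ge e^{\sqrt N}$ and $\ln M=(1+o(1))N\Sigma_l(\theta\kappa_l)$. It suffices to show that $Z(\kappa-\eta)\ge cM$ with high probability.

*Step 1: a set of good samples.* Let $\mathcal Z'$ consist of the states of $\mathcal Z$ which have no other state of $\mathcal Z$ within distance $\delta_0N$. Let $\langle\cdot\rangle$ be the uniform average over $\mathcal Z'$, or over pairs in $\mathcal Z'$. Let $\chi_{iw}$ be the indicator of $\sigma_ih_i\le\kappa+w$, where $w$ runs over $\eta,2\eta,4\eta,\dots$. Define $\mathcal G$ as the set of samples $\xi$ satisfying these conditions:

1. $|\mathcal Z'|\ge cM$ and $\|\xi\|\le C\sqrt N$.
2. At most $N^{-3}M^2$ pairs in $\mathcal Z'$ have $|Q_{12}|+|B_{12}|\ge N^{-1/2}\ln N$.
3. $\langle\chi_{iw}\rangle\le CwN^{2/n}$ for all $i$ and $w$.

Condition 1 has probability at least $c$ by (5) and (b). Two states of $\mathcal Z'$ are equal, opposite or distant, so condition 2 holds with high probability by (a) and (d).

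In condition 3 only $w\le1$ matters. By (c), with high probability every $n$-tuple of pairwise distant states of $\mathcal Z$ has $|x-x_0|\le r_n$. By (e) and a union bound over the $O(N\ln N)$ choices of $(i,w)$, with high probability at most $N^2w^nM^n$ such tuples have $\chi_{iw}=1$ in all members. On the other hand, $k$ states of $\mathcal Z'$ form at least $(k-2n)_+^n$ pairwise distant tuples. Hence at most $2n+N^{2/n}wM$ states of $\mathcal Z'$ have $\chi_{iw}=1$. We conclude that $\mathrm{Prob}[\mathcal G]\ge c$.

For $\xi\in\mathcal G$, conditions 1–3 bound the following Frobenius norms:

$$\begin{aligned}\|\langle\chi_{iw}\sigma\sigma^T\rangle\|_F^2+\|\langle\chi_{iw}yy^T\rangle\|_F^2&=N^2\big\langle\chi_{iw}(\sigma^1)\chi_{iw}(\sigma^2)(Q_{12}^2+B_{12}^2)\big\rangle\\&\le Cw^2N^{1+4/n}\ln^2N.\end{aligned} \tag{6}$$

*Step 2: passage to a typical sample.* The Frobenius distance to $\mathcal G$ is a 1-Lipschitz function which vanishes with probability at least $c$. By Gaussian concentration, with high probability a sample has the form $\xi'=\xi+\Delta$ with $\xi\in\mathcal G$ and $\|\Delta\|_F\le\ln N$.

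For $\sigma\in\mathcal Z'(\xi)$, the fields in the two samples differ by

$$h_i'-h_i=v_i\cdot y+v_i'\cdot\sigma,\qquad v_i=\frac{S^T\Delta_i}{\sqrt N},\qquad v_i'=\frac{\Delta^TS^T\xi_i'}N .$$

Here $\Delta_i$ and $\xi'_i$ are the $i$th columns. The vectors $v_i,v_i'$ do not depend on $\sigma$, and $\sum_i(\|v_i\|^2+\|v_i'\|^2)\le C\ln^2N/N$. Therefore (6) gives

$$\sum_i\big\langle\chi_{iw}(h_i'-h_i)^2\big\rangle\le CwN^{2/n-1/2}\ln^3N .$$

Suppose that $\sigma_ih_i'<\kappa-\eta$ at some site. The smallest $w$ with $\chi_{iw}=1$ then satisfies $|h_i'-h_i|>w/2$. The fraction of $\mathcal Z'$ for which this happens is thus at most

$$\sum_w\frac4{w^2}\sum_i\big\langle\chi_{iw}(h_i'-h_i)^2\big\rangle\le\frac{CN^{2/n-1/2}\ln^3N}\eta\to0 .$$

The remaining states have margin at least $\kappa-\eta$ in the sample $\xi'$. ∎

We can now locate the threshold.

**Theorem 2.** *Let the patterns be Gaussian and fix $\epsilon>0$. If $l_0\le l\le(1-\epsilon)l_*$, then with high probability the number of stable fixed points is $\exp[(1+o(1))N\Sigma_l]$. If $l_*\le l\le p$, then with high probability there is no stable fixed point.*

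*Proof.* Apart from ties, which have probability zero, a fixed point is stable exactly when

$$\sigma_ih_i>2\max_j\sigma_iJ_{ij}\sigma_j\quad\text{for all }i. \tag{7}$$

Given the column $\xi_i$, the entries $J_{ij}$ with $j\ne i$ are independent centered Gaussians of variance $\|\xi_i\|^2/N^2$. The diagonal entries are bounded by (8) below. Hence, with high probability,

$$\max_{i,j}|J_{ij}|\le C\sqrt{\ln N/N},\qquad\min_i\sum_j|J_{ij}|\ge c\sqrt N .$$

Let $l_0\le l\le(1-\epsilon)l_*$ and fix $\theta>0$. By (7), every state with margin at least $\theta\kappa_l$ is stable. The number of stable fixed points therefore lies between $Z(\theta\kappa_l)$ and $Z(0)$. Since $\Sigma_l(\theta\kappa_l)\ge(1-4\theta)\Sigma_l$ by (3), Theorem 1 gives the first assertion on letting $\theta\to0$.

At a fixed point $\sum_j\sigma_iJ_{ij}\sigma_j\ge0$, so the positive terms sum to at least $\frac12\sum_j|J_{ij}|$. By (7), a stable fixed point has margin at least $c/\sqrt N$. For $l\ge l_*$, (3) gives

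$$N\Sigma_l(c/\sqrt N)\le(\alpha/l-cU)\sqrt N+C\to-\infty .$$

The second assertion follows from Proposition 1(a). ∎

Finally we return to the binary patterns of [5].

**Theorem 3.** *Let the patterns be binary. Fix $l\ge l_0$ and $0<\kappa<\kappa_l$, where $\kappa_l$ is evaluated at the limiting loading rate. There are $\delta,T_0,c>0$ such that, for every $\epsilon>0$, with high probability at least $e^{N(\Sigma_l(\kappa)-\epsilon)}$ states $\sigma^*$ have the following properties.*

*(i) The overlap of $\sigma^*$ with every stored pattern is at most $\epsilon$ in absolute value.*

*(ii) At $T=0$, every trajectory which starts within Hamming distance $\delta N$ of $\sigma^*$ stays within that distance, and eventually stays within $\epsilon N$.*

*(iii) At $T\le T_0$, such a trajectory stays within distance $\delta N$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

*In particular, with high probability the deterministic dynamics has at least $e^{N(\Sigma_l-o(1))}$ distinct attractors (periodic orbits), each of diameter $o(N)$ and with overlap $o(1)$ with every pattern.*

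*Proof.* In Appendix C we show the following for every $\epsilon'>0$. With high probability, at least $e^{N(\Sigma_l(\kappa)-\epsilon')}$ states $\sigma^*$ have all overlaps at most $\epsilon'$ in absolute value and satisfy $\sigma_i^*h_i^*\ge\kappa/2$ at all but $\epsilon'N$ sites.

For unit vectors $v,v'$, the quantity $v^TJv'$ is a quadratic form in $\xi$ with matrix $S\otimes vv'^T/N$. This matrix has trace $0$, operator norm $1/N$ and squared Frobenius norm $\alpha/N$. For both kinds of patterns, the Hanson–Wright inequality [15] therefore gives

$$\mathrm{Prob}\big[|v^TJv'|>s\big]\le2e^{-cN\min(s^2,s)}. \tag{8}$$

We take a union bound over supports of size $\lfloor\delta N\rfloor$ and over $1/4$-nets on these supports. With high probability, every submatrix of $J$ with at most $\delta N$ rows and columns then has norm at most $C\sqrt{\delta\ln(e/\delta)}$. We choose $\delta$ so that this is at most $\kappa/16$, and put $\epsilon'=\min(\delta/4,\epsilon/2)$.

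Let $\sigma$ be at distance $k\le\delta N$ from $\sigma^*$. Suppose that $k'\le\delta N$ sites have $|h_i-h_i^*|\ge\kappa/4$. Then $k'(\kappa/4)^2\le4k(\kappa/16)^2$, so $k'\le k/4$. Hence there are at most $k/4$ such sites in all, and $\sigma_i^*h_i\ge\kappa/4$ at all but $k/4+\epsilon'N$ sites. At $T=0$ the next distance is at most $k/4+\epsilon'N$, which proves (ii).

At $T>0$, each of the remaining sites disagrees with $\sigma^*$ after the update with probability at most $e^{-\kappa/2T}$, independently. We choose $T_0$ so that this is at most $\delta/4$. By Hoeffding's inequality the next distance exceeds $\delta N$ with probability at most $e^{-\delta^2N/8}$, which proves (iii).

A given periodic orbit lies within $\epsilon N$ of at most $(e/\epsilon)^{\epsilon N}$ states $\sigma^*$. Letting $\epsilon$ and $\kappa$ tend to zero slowly gives the last assertion. ∎

## V. Conclusions

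For Gaussian patterns and $l\ge l_0(\alpha)$, the finite-step model keeps stable spurious fixed points up to the length $\ln N/\ln(1+\pi\alpha/2)$. In this respect it differs from the infinite-step model well beyond $l=O(1)$. For long cycles below the threshold, the largest margin is asymptotically $\Gamma/l$, where $\Gamma$ is the self-interaction. For binary patterns and fixed $l\ge l_0(\alpha)$, exponentially many spurious states trap the dynamics at every loading rate, also at small positive temperature.

The proof does not cover short cycles. For binary patterns we have proved a lower bound on the number of attractors, but neither that they are exact fixed points nor the logarithmic threshold. We do not claim that a random initial state reaches any of these states.

## Appendix A: Derivation of the moment estimates

### 1. The counting formula

Fix $n$ states with $Q$ invertible. The rows of $Y$ are independent $\mathcal N(0,Q)$ vectors. Let $f_Q$ be the resulting density of $(B,D)$.

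Given $Y$, the matrix of fields $J\sigma$ has the law of $\sigma Q^{-1}D+Pg$. Here $g$ has independent $\mathcal N(0,B)$ rows, and $P$ is the projection orthogonal to the columns of $\sigma$. This is the law of $g$ conditioned on $\sigma^Tg/N=D$. The density of $\sigma^Tg/N$ is

$$\gamma_{Q,B}(D)=\Big(\frac N{2\pi}\Big)^{n^2/2}(\det Q\det B)^{-n/2}\exp\Big(-\frac N2\mathrm{Tr}\,Q^{-1}DB^{-1}D^T\Big).$$

When we impose the margins and sum over $\sigma$, only $\sigma=\mathrm{sgn}\,g$ contributes. Let $E$ be a set of order parameters on which $Q$ is invertible. The mean number of $n$-tuples with margins at least $\kappa$ and $x\in E$ is therefore

$$\int dB\;\mathbb E_g\Big[1\{|g_{ia}|\ge\kappa\text{ for all }i,a\}\,1_E(\hat Q,B,\hat D)\,\frac{f_{\hat Q}(B,\hat D)}{\gamma_{\hat Q,B}(\hat D)}\Big], \tag{A1}$$

where $\hat Q=s^Ts/N$, $\hat D=s^Tg/N$ and $s=\mathrm{sgn}\,g$.

### 2. The density of the order parameters

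For an $n\times n$ matrix $A$ with spectral radius less than one, put

$$W_A=(B-DA-A^TD^T+A^TBA)/\alpha=W_*+(A-A_*)^TB(A-A_*)/\alpha ,$$

where $A_*=B^{-1}D^T$ and $W_*=(B-DB^{-1}D^T)/\alpha$.

Consider the tilted law of $Y$ under which the rows of $Y-SYA$ are independent $\mathcal N(0,W)$. The eigenvalues of $S$ are the $l$th roots of unity, each with multiplicity $p/l$. The Jacobian of $Y\mapsto Y-SYA$ is therefore $\det(\mathbf 1-A^l)^{p/l}$. The likelihood ratio of the two laws depends only on $(B,D)$. Let $\tilde f$ be the tilted density of $(B,D)$, and choose $W=W_A$ at the point considered. We obtain

$$\frac{f_Q}{\gamma_{Q,B}}=\tilde f\,\Big(\frac{2\pi}N\Big)^{n^2/2}(\det Q\det B)^{n/2}e^{N\Psi(x,A)},$$

$$\Psi(x,A)=\frac\alpha2\big[\ln\det(Q^{-1}W_A)+n-\mathrm{Tr}\,Q^{-1}W_*\big]-\frac\alpha l\ln\det(\mathbf 1-A^l). \tag{A2}$$

Let $(A,W)$ range over a compact set on which $W$ is positive definite and $A$ has spectral radius less than one. The tilted covariance of $Y$ is then bounded above and below, uniformly in $l$.

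A linear combination of the entries of $N(B,D)$, with coefficients $\tau=(\tau_1,\tau_2)$ and $\tau_1$ symmetric, is a quadratic form in $Y$ with matrix

$$\tau_1\otimes\mathbf 1+\tfrac12(\tau_2\otimes S+\tau_2^T\otimes S^T).$$

Its operator norm is at most $C\|\tau\|$. Since $\mathrm{Tr}\,S=\mathrm{Tr}\,S^2=0$, its squared Frobenius norm is $p(\|\tau_1\|_F^2+\|\tau_2\|_F^2/2)$. Thus, in coordinates in which $Y$ is standard Gaussian, at least $cN$ eigenvalues $\lambda_j$ of the form have $|\lambda_j|\ge c\|\tau\|$. The characteristic function has modulus

$$\prod_j(1+4\lambda_j^2)^{-1/4}\le(1+c\|\tau\|^2)^{-cN}.$$

Fourier inversion shows that $\tilde f$ is continuous and at most $CN^{k/2}$, where $k=n(n+1)/2+n^2$.

Moreover, the characteristic function of $\sqrt N[(B,D)-\text{mean}]$ is $\exp[-\frac12\tau^TV\tau+O(\|\tau\|^3/\sqrt N)]$ for bounded $\tau$, with $c\le V\le C$. The same bound controls the tails of the inversion integral, so $\tilde f\ge cN^{k/2}$ at the mean. Consequently, on compact sets of nondegenerate parameters,

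$$f_Q/\gamma_{Q,B}\le CN^{n(n+1)/4}e^{N\Psi(x,A)}. \tag{A3}$$

If $n=1$ and $\partial\Psi/\partial A=0$, the reverse inequality holds with $c$ in place of $C$. Indeed, $(A,W_A)$ then solves the likelihood equations of an exponential family whose natural parameters are proportional to $(1+A^2)/W$ and $A/W$. These are local coordinates for $|A|<1$, so $(b,d)$ is the tilted mean.

### 3. The infinite-step exponent

Let $z$ collect the off-diagonal entries of $Q$ and all entries of $D$. In (A1), $\hat z$ is the average of $N$ independent copies of $\omega(g)=((s_as_b)_{a<b},(s_ag_b)_{a,b})$, where $g$ now denotes one row. Put

$$\Lambda(B,\kappa,t)=\ln\mathbb E\big[e^{t\cdot\omega(g)}1\{|g_a|\ge\kappa\text{ for all }a\}\big],\qquad I_\kappa(x)=\sup_t\,[t\cdot z-\Lambda].$$

The components of $\omega$ are affinely independent, as one sees by grouping them according to the factors $s_as_b$. Hence $\Lambda$ has a positive definite Hessian in $t$.

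At $\kappa=0$, with $\varrho_{ab}=B_{ab}/\sqrt{B_{aa}B_{bb}}$, the mean of $\omega$ is

$$Q_{ab}=\frac2\pi\arcsin\varrho_{ab},\qquad D_{ab}=\sqrt{\frac2\pi}\,\frac{B_{ab}}{\sqrt{B_{aa}}}. \tag{A4}$$

The point $x_0$ satisfies (A4), so $I_\kappa(x)$ is smooth in $(x,\kappa)$ near $(x_0,0)$.

Let $\Psi_\infty(x)$ be (A2) at $A=A_*$ without its last term, and put $F_\infty=\Psi_\infty-I_0$. Both $\Psi_\infty$ and $-I_0$ are nonpositive. The first vanishes only if $W_*=Q$, and the second only if (A4) holds. Under (A4), the equation $W_*=Q$ becomes

$$B_{ab}=\frac2\pi(\varrho_{ab}+\alpha\arcsin\varrho_{ab}). \tag{A5}$$

The diagonal entries give $B_{aa}=b_0$. The others then give $\varrho_{ab}=\frac2\pi\arcsin\varrho_{ab}$, that is, $\varrho_{ab}\in\{0,\pm1\}$. Thus $x_0$ is the only zero of $F_\infty$ with $B$ invertible.

The Hessian of $F_\infty$ at $x_0$ is negative definite. Indeed, a null direction must satisfy the linearizations of (A4) and (A5). These give $\delta B_{aa}=0$ and $\alpha(1-2/\pi)\delta B_{ab}=0$, and then $\delta Q=\delta D=0$.

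### 4. The neighborhood of $x_0$

The function $\ln\det W_A$ has a nondegenerate minimum at $A_*$. Near $A=U\mathbf 1$, the last term of (A2) tends to zero with all its derivatives as $l\to\infty$. For $x$ near $x_0$ and large $l$, the function $\Psi(x,\cdot)$ therefore has a unique minimum near $A_*$. Denote its value by $\Psi_l(x)$, and put $F=\Psi_l-I_\kappa$. Then $F\to F_\infty$ in $C^2$ near $x_0$ as $l\to\infty$ and $\kappa\to0$.

For $n=1$, $F$ is the local minimum of (2) over $(u,t)$, with $u=A$ and the multiplier rescaled by $\sqrt b$. This minimum is nondegenerate. Together with the Hessian of $F_\infty$, this proves the nondegeneracy used in Section III, and it shows that the local maximum of $F$ is $\Sigma_l(\kappa)$.

For each $n$, choose $r_n\le r_1$ small. For large $l$ and small $\kappa$, $F$ is uniformly strictly concave on the box $|x-x_0|\le r_n$, and its maximizer $x_*$ lies within $r_n/2$ of $x_0$. Note that $\kappa\le\kappa_l$ is small when $l$ is large.

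The function $F$ is invariant under a change of sign of any replica. By uniqueness, the three matrices in $x_*$ are diagonal. At diagonal $x$, the same symmetry makes the optimal $A$ diagonal and removes the off-diagonal multipliers. There $F$ is a sum of $n$ one-replica functions. Hence

$$F(x)\le n\Sigma_l(\kappa)-c|x-x_*|^2. \tag{A6}$$

Fix $B$ and divide the range of $z$ into cubes of side $N^{-1/2}$. In each cube take $t=\partial I_\kappa/\partial z$ at one of its points. Throughout that cube,

$$0\le I_\kappa-t\cdot z+\Lambda(B,\kappa,t)\le C/N. \tag{A7}$$

The expectation of $e^{N(t\cdot\hat z-\Lambda)}$ times the margin indicator is one. By (A3), the cube therefore contributes at most $CN^{n(n+1)/4}\sup_{\rm cube}e^{NF}$ to the integrand of (A1). Summing over cubes and integrating over $B$ with (A6), we find that the box contributes at most $CM^n$.

Restriction to $|Q_{12}|+|B_{12}|\ge R/\sqrt N$ gains a factor $Ce^{-cR^2}$, because $x_*$ is diagonal. The constraint in (e) restricts one row of $g$ to $\kappa\le|g_{ia}|\le\kappa+w$. This event has tilted probability at most $Cw^n$, which proves (e).

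For the lower bound in (a), restrict $(b,d)$ to within $N^{-1/2}$ of the maximizer $(b_*,d_*)$. For each $b$, choose $t$ so that the tilted mean of $\hat d$ is $d_*$. The Berry–Esseen theorem gives tilted probability at least $c$ to the window for $\hat d$. In this window $F\ge\Sigma_l(\kappa)-C/N$. The reverse of (A3) and (A7) give $\mathbb E|\mathcal Z|\ge cM$.

### 5. The remaining order parameters

Let $n=1$, or let $n=2$ with the pair distant. We first exclude degenerate values of the Gram matrix of $(Y,SY)/\sqrt N$, which is $\left(\begin{smallmatrix}B&D\\D^T&B\end{smallmatrix}\right)$.

For a unit vector $(v,v')$, the Gaussian vector $Yv+SYv'$ has covariance

$$(v^TQv+v'^TQv')\mathbf 1+(v^TQv')(S+S^T).$$

The eigenvalue which corresponds to an eigenvalue $e^{i\vartheta}$ of $S$ is at least $2\delta_0(1-|\cos\vartheta|)$. For large $l$, at least $p/4$ of these are at least $\delta_0$. Hence

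$$\mathrm{Prob}\big[\|Yv+SYv'\|^2\le4\epsilon_0N\big]\le(C\epsilon_0)^{p/8}.$$

Also $\|Y\|\le C\sqrt N$ except with probability $e^{-4N}$. We choose $\epsilon_0$ small and take a net of the unit sphere whose size is independent of $N$. The spectrum of the Gram matrix then lies in $[\epsilon_0,1/\epsilon_0]$ except with probability $e^{-3N}$. The exceptions contribute at most $4^Ne^{-3N}\le e^{-N}$.

The remaining $x$ with $|x-x_0|\ge r$, for any fixed $r>0$, form a compact set. On it $W_*$ is positive definite, and the spectral radius of $A_*$ is bounded away from one. Hence $\Psi(x,A_*)\to\Psi_\infty(x)$ uniformly as $l\to\infty$.

At each point of this set $F_\infty<0$, so some $t$ satisfies $\Psi_\infty-t\cdot z+\Lambda(B,0,t)<0$. By compactness, finitely many neighborhoods cover the set such that, on each of them and for all large $l$,

$$\Psi(x,A_*)\le t\cdot z-\Lambda(B,0,t)-c$$

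with a fixed $t$. We drop the margin indicator in (A1) and use (A3). The total contribution is at most $e^{-cN}$.

Taking $r=r_n$ proves (c) and completes (d). For a single state, taking $r=r_1$ completes (a), provided that $\kappa_0$ is so small that $M\ge e^{-cN}$.

## Appendix B: The isolation of the fixed points

Fix two states which differ on a set $K$ of $k\le N/2$ sites, and put $s=\sqrt{k/N}$. By changing signs of columns of $\xi$, we may assume that all spins of the first state $\sigma$ are $+1$. Write

$$z=\sum_{j\in K}\xi_j=\nu y+z_\perp,\qquad z_\perp\perp y .$$

The vector $z$ is $\mathcal N(0,k\mathbf 1)$. Given $y$, the vector $z_\perp$ is centered Gaussian with variance $k(1-k/N)$ in each of $p-1$ directions. For suitable constants,

$$\|z\|\le CNs,\qquad\|z_\perp\|\ge cNs \tag{B1}$$

except with probability $e^{-3N}$. The exceptions contribute at most $e^{-N}$ in total, which is absorbed in (b) when $\kappa_0$ is small.

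Assume (B1) and $\sigma\in\mathcal Z$. The field of the second state is

$$h'=\Big(1-\frac{2\nu}{\sqrt N}\Big)h-v,\qquad v=\frac2N\xi^TSz_\perp,\qquad\frac{|\nu|}{\sqrt N}\le Cs .$$

Since $Sy\perp Sz_\perp$, the vectors $h$ and $v$ are independent given $(y,z)$. For $i\notin K$,

$$v_i=\frac2N\,\frac{\sqrt Ny-z}{N-k}\cdot Sz_\perp+\frac{2\|z_\perp\|}N(g_i-\bar g),$$

where the $g_i$ are independent standard Gaussians and $\bar g$ is their average. The first term is $O(s)$.

Fix a set $H$ of $\lfloor N/2\rfloor$ sites outside $K$. Let $m$ be the number of sites of $H$ with $h_i\le\kappa+s$. At each of them, $h_i'\ge\kappa$ requires $g_i-\bar g\le C$. These variables are negatively correlated. By Slepian's inequality, the conditional probability of all $m$ events is at most the product of their probabilities, which is at most $e^{-cm}$.

We next average over $h$. Given $y$ and $\sigma\in\mathcal Z$, the $h_i$ are independent variables with density proportional to $e^{th-h^2/2b}$ on $[\kappa,\infty)$, conditioned to have sum $Nd$. We choose $t$ so that their unconditioned mean is $d$. This $t$ is bounded when $r_1$ and $\kappa_0$ are small.

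A log-concave density with variance $V$ is at most $V^{-1/2}$ everywhere and at least $V^{-1/2}/8$ at its mean [16]. We apply this to the sum over the sites outside $H$ and to the full sum. It follows that the conditional law of $(h_i)_{i\in H}$ is at most $C$ times the product law. Therefore

$$\mathbb E\big[e^{-cm}\mid y,\ \sigma\in\mathcal Z\big]\le C(1-cs)^{|H|}\le Ce^{-c\sqrt{kN}}.$$

Choose $\delta_0$ so that $\binom Nk\le e^{c\sqrt{kN}/2}$ for $k\le\delta_0N$. This is possible because $\delta\ln(e/\delta)=o(\sqrt\delta)$. We now sum over $k\ge1$ and use $\mathbb E|\mathcal Z|\le CM$, which was proved in Appendix A4 without reference to $\delta_0$. This proves (b).

## Appendix C: The analysis of binary patterns

Here $l$ and $\kappa$ are fixed, and constants may depend on them. Let $\phi(y)=\max(-L,\min(y,L))$. Let $V$ be a smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,3\kappa/4]$ and to $0$ on $[\kappa,\infty)$. With $\phi$ acting componentwise, define

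$$\tilde h=\frac{\xi^TS\phi(y)}{\sqrt N},\qquad\Omega=\|y-\phi(y)\|^2,\qquad\mathcal H=\Omega+\sum_iV(\sigma_i\tilde h_i),\qquad\Xi=\sum_\sigma e^{-\lambda\mathcal H}.$$

With high probability $\|h-\tilde h\|^2\le C\Omega$ for all states, with $C$ independent of $L$.

### 1. Comparison of the two ensembles

Fix $\lambda$ and $L$. We show that $\mathrm{Var}\ln\Xi=O(N)$ in both ensembles, and that the two values of $\mathbb E\ln\Xi$ differ by $o(N)$.

Remove one cycle $\zeta^1,\dots,\zeta^l$ and condition on the other patterns. Let $\tilde h^0$, $\mathcal H^0$, $\Xi^0$ and the Gibbs average $\langle\cdot\rangle$ refer to the reduced system. Then

$$\Xi/\Xi^0=X=\langle e^{-\lambda G}\rangle,\qquad G=\mathcal H-\mathcal H^0 .$$

Put

$$y_a=\frac{\zeta^a\cdot\sigma}{\sqrt N},\qquad\hat y_a=\frac1{\sqrt N}\sum_i\zeta^a_i\sigma_iV'(\sigma_i\tilde h^0_i),\qquad\bar v=\frac1N\sum_iV''(\sigma_i\tilde h_i^0).$$

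Taylor's formula gives

$$G=\sum_a\Big[(y_a-\phi(y_a))^2+\phi(y_a)\hat y_{a+1}+\frac{\bar v}2\phi(y_a)^2\Big]+\text{remainder}.$$

The remainder consists of bounded multiples of $N^{-1}\sum_i(\zeta_i^a\zeta_i^{a'}-\delta_{aa'})V''(\sigma_i\tilde h_i^0)$ and a term $O(N^{-3/2}\sum_{i,a}|\zeta_i^a|^3)$. For each $\sigma$ it is $O(N^{-1/2})$ in $L^2$, with a constant independent of $\sigma$ and of the other patterns.

The first-order Taylor formula also gives

$$\Big|G-\sum_a(y_a-\phi(y_a))^2\Big|\le L\sum_a|\hat y_a|+\frac CN\sum_{i,a}(\zeta_i^a)^2 .$$

Hence $\mathbb EG^2$ and $\mathbb Ee^{-4\lambda G}$ are uniformly bounded. Since $-\lambda\langle G\rangle\le\ln X\le X$, we get $\mathbb E(\ln X)^2\le C$. The Efron–Stein inequality, applied to the $p/l$ cycles, gives the variance bound.

To compare the means, put $X_K=\langle\min(K,e^{-\lambda G})\rangle$ for $K>1$. For any fixed number of states, the variables $y_a,\hat y_a$ are linear in $\zeta$ with coefficients $O(N^{-1/2})$. Their covariances are the same for binary and Gaussian $\zeta$. By Lindeberg's theorem, each moment of $X_K$ differs between the two cases by $o(1)$, uniformly in the other patterns. By polynomial approximation on $[0,K]$, the same holds for $\mathbb E\ln\max(X_K,1/K)$. Finally,

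$$\mathbb E\big|\ln X-\ln\max(X_K,1/K)\big|\le\frac{\mathbb E(\ln X)^2}{\ln K}+K\,\mathbb E(X-X_K)\le\frac C{\ln K}+\frac C{K^2}.$$

Letting $K\to\infty$, we see that replacing one cycle changes $\mathbb E\ln\Xi$ by $o(1)$. Replacing all cycles in turn changes it by $o(N)$.

### 2. The number of states

For Gaussian patterns, apply an orthogonal matrix to the label of the cycle, using the same matrix at each of the $l$ steps. This preserves the law of $\xi$, the matrix $J$ and the set $\mathcal Z$, and it rotates $y$. The average of $\sum_\mu y_\mu^4$ over these rotations is at most $3\|y\|^4l/p$, which is at most $CN$ on $\mathcal Z$. Since $\Omega\le\sum_\mu y_\mu^4/L^2$, we obtain

$$\mathbb E\sum_{\sigma\in\mathcal Z}\Omega\le CNM/L^2 .$$

Also $V(m)\le C(\kappa-m)_+^2$, so with high probability $\mathcal H\le C\Omega$ on $\mathcal Z$. By (5) and Markov's inequality, with probability at least $c$ there are $cM$ states with $\mathcal H\le CN/L^2$. These constants do not depend on $L$ or $\lambda$.

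The variance bound and the comparison of the means now show that, for binary patterns and with high probability,

$$\ln\Xi\ge N\big[\Sigma_l(\kappa)-C\lambda/L^2-o(1)\big].$$

Given $0<\epsilon<\Sigma_l(\kappa)$, take $\lambda=1/\epsilon$ and then $L$ large. The states with $\mathcal H>\epsilon N$ contribute at most $2^Ne^{-N}<1$ to $\Xi$. Hence at least $e^{N(\Sigma_l(\kappa)-\epsilon)}$ states have $\mathcal H\le\epsilon N$.

Such a state has overlaps $|y_\mu|/\sqrt N\le L/\sqrt N+\sqrt\epsilon$. At most $\epsilon N$ sites have $\sigma_i\tilde h_i\le3\kappa/4$, and at most $C\epsilon N$ sites have $|h_i-\tilde h_i|\ge\kappa/4$. All other sites have $\sigma_ih_i\ge\kappa/2$. Taking $\epsilon$ small gives the statement used in Theorem 3.
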